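\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\step}[1]{\medskip\noindent #1)\ }

\title{Chaotic Optimal Synthesis in the Linear Time-Optimal Problem
with One Linear State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-optimal synthesis for a controllable linear system in $\R^n$ with a
bounded scalar control and one linear state constraint can be chaotic. The
durations of successive boundary arcs of optimal trajectories then encode
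arbitrary finite sequences of symbols, and the boundary of the admissible set
carries forced motions with positive topological entropy. For $|u|\le1$ we
prove this for a nonempty open set of constraints whenever $n\ge6$, or $n\ge4$
and the system matrix has negative determinant. For a suitable nonsymmetric
control interval we prove it for every controllable system with $n\ge4$, and
give an explicit example for the quadruple integrator. For $n\le3$ this
behaviour is impossible.
\end{abstract}

\section{Statement of the Problem}\label{s1}

We study the linear time-optimal problem with a scalar control
\begin{equation}\label{ode}
\dot x=Ax+bu,\qquad x(0)=x_0,\qquad x(T)=0,
\end{equation}
\begin{equation}\label{cost}
T\to\min,\qquad u\in U=[u_-,u_+],
\end{equation}
in which the state is confined to a half-space:
\begin{equation}\label{phase}
h(x):=\la c,x\ra+d\ \ge\ 0 .
\end{equation}
Here $x\in\R^n$, the pair $(A,b)$ is controllable, $u_-<0<u_+$, $c\ne0$ and
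$d>0$. A trajectory of the system, on any time interval and with any endpoints,
is \emph{admissible} if it satisfies \eqref{phase} and has a measurable control
with values in $U$. We write $\Gamma$ for the state boundary $h=0$, $\cD$ for the
\emph{admissible set} of those $x_0$ that can be steered to the origin, and $V$
for the Bellman function. The sets $\cD_T=\{V\le T\}$ are convex and compact.

Without the constraint \eqref{phase}, and for a matrix $A$ with real spectrum,
Feldbaum's theorem allows at most $n-1$ switchings \cite{Pont}. For the double
integrator in an arbitrary half-plane, the synthesis was found by Dmitruk and
Samylovskiy \cite{DS}, and its trajectories have at most four arcs. They observed
that, for a nonvertical constraint, the measure multiplier can jump only where
the boundary control reaches its bound. They also found that $\cD$ may be
nonclosed, with $V\to\infty$ near a part of its boundary, because trajectories
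linger near an equilibrium $E\in\Gamma$. They proposed to carry the analysis to
the next dimension. Longer chains of integrators have mostly been studied under
bounds on individual coordinates \cite{WHJ,W,KZ}. Constraints of higher order
can cause an accumulation of contact points \cite{Rob}, and for the quadruple
integrator with a bounded velocity this happens in a unique self-similar
way \cite{W}.

A generic half-space has $\la c,b\ra\ne0$, so it is a constraint of the first
order, and one might expect a simple synthesis in every dimension. We show that
this fails from dimension four on. The two effects observed in \cite{DS} combine
to produce chaos.

To state this precisely, call an admissible trajectory on $[0,\infty)$
\emph{forced} if no other admissible trajectory on $[0,\infty)$ has the same
initial point. An \emph{excursion} is an admissible piece that meets $\Gamma$
exactly at its two ends and consists of three arcs with the controls
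$(u_+,u_-,u_+)$. Fix numbers $\theta>0$ and $L$. A trajectory has the finite or
infinite \emph{itinerary} $k_1,k_2,\dots$ if it starts with an excursion,
excursions and boundary arcs alternate, and the boundary arc between the
excursions $i$ and $i+1$ has a duration $\ell_i>0$ with
\begin{equation}\label{itin}
|\ell_i-L-k_i\theta|<\theta/4 .
\end{equation}

\begin{definition}\label{def}
Let $m\ge2$. Problem \eqref{ode}--\eqref{phase} is \emph{$m$-chaotic} if the
following holds for some $\theta$, $L$ and for sequences of the symbols
$1,\dots,m$.

(a) For every finite sequence there is a point of $\cD$ from which every optimal
trajectory begins with a piece having this itinerary. These pieces lie in a
bounded set that does not depend on the sequence.

(b) There is a compact set $\Lambda\subset\overline{\cD}\setminus\cD$, each point
of which starts a forced trajectory that stays in $\Lambda$. Every infinite
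sequence is the itinerary of one of these trajectories, and they form a
continuous semiflow on $\Lambda$ with positive topological entropy.
\end{definition}

Thus the set $\Lambda$ takes over the role of the point $E$. The function $V$
tends to infinity near $\Lambda$, and optimal trajectories follow the chaotic
motion for a long time before they turn to the origin.

We prove that for every $m\ge2$ there is a nonempty open set of constraints
\eqref{phase} for which the problem is $m$-chaotic, in each of the following
cases (Theorem~\ref{main}):
\begin{itemize}
\item[(i)] $U=[-1,1]$ and $n\ge6$;
\item[(ii)] $U=[-1,1]$, $n\ge4$ and $\det A<0$;
\item[(iii)] $U=[-M,1]$ and $n\ge4$, where $M=2.47\ldots$ is defined by \eqref{M}.
\end{itemize}
Nothing else is required of the controllable pair $(A,b)$. For $n\le3$ no
problem is chaotic (Theorem~\ref{low}). The simplest example is
\begin{equation}\label{ex}
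\xi^{(4)}=u,\qquad -M\le u\le1,\qquad
6\xi-9\dot\xi+5\ddot\xi-\xi^{(3)}\ge-d,
\end{equation}
with any $d>0$ (Theorem~\ref{four}).

Chaos is known in other convex problems of optimization. Boldrin and Montrucchio
\cite{BM} obtained arbitrary smooth dynamics in discrete time by adapting a
nonlinear, strongly discounted cost to it. Zelikin, Lokutsievskiy and Hildebrand
\cite{ZLH} found a chaotic synthesis for a quadratic cost and a control in a
triangle. In our problem all the data are linear, the control is scalar, and
the cost is the time. The mechanism of Section~\ref{s4} is Shilnikov's homoclinic
loop of a focus \cite{Sh}, whose version for systems with sliding is studied in
\cite{NPV}. Coding by waiting times is familiar from the Sitnikov problem
\cite{Mo}, and the use of extremals to describe the boundary of a viable set from
\cite{DL}. Our task is to find such a loop among the extremals and to prove that
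the extremals it generates are optimal. All computations can be checked by hand.

\section{Formulation of the Maximum Principle}\label{s2}

Extremals are easier to construct starting from the target. Therefore
\emph{in the arguments of Sections \ref{s2}--\ref{s6} the time is reversed}. The
system becomes
\[
\dot x=Fx+gu,\qquad F=-A,\quad g=-b,
\]
$\cD_T$ is the set admissibly reachable from the origin in time $T$, and forced
trajectories are defined on half-lines $(-\infty,t']$. We write $D=d/dt$.

Following \cite{DM}, an \emph{extremal} is an admissible process $(x,u)$ together
with a costate $\psi$ of locally bounded variation and a nondecreasing function
$\mu$ such that
\begin{equation}\label{mp}
d\psi=-F^{\top}\psi\,dt-c\,d\mu,\qquad h(x)\,d\mu=0,\qquad
\sigma u=\max_{u'\in U}\sigma u' .
\end{equation}
Here $\sigma=\la\psi,g\ra$ is the switching function.

We need the necessity of these conditions only in the following form. Suppose
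that an admissible trajectory on $[t_0,t_1]$ with $x(t_0)=0$ maximizes
$\la\eta,x(t_1)\ra$ among all such trajectories. Then it is an extremal with
$\psi(t_1+0)=\eta$. This is the multiplier rule for a convex problem with an
inequality in $C[t_0,t_1]$ \cite[Sec.~8.3]{Lu}. The Slater condition is satisfied
by $u\equiv0$.

For an extremal $(x,u,\psi,\mu)$ and any admissible process
$(\tilde x,\tilde u)$, conditions \eqref{mp} give
\begin{equation}\label{mon}
d\la\psi,x-\tilde x\ra=\sigma\,(u-\tilde u)\,dt+h(\tilde x)\,d\mu ,
\end{equation}
and both measures on the right are nonnegative.

\begin{lemma}\label{suff}
An extremal on $[t_0,t_1]$ with $x(t_0)=0$ and $\psi(t_0)\ne0$ is time-optimal.
\end{lemma}

\begin{proof}
Otherwise some admissible $\tilde x$ rests at the origin on an initial interval
and still has $\tilde x(t_1)=x(t_1)$. The integral of \eqref{mon} is zero, so both
measures vanish. On the initial interval this gives $d\mu=0$ and $\sigma u=0$.
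Hence $\sigma=0$ there, and $\psi(t_0)=0$ by controllability.
\end{proof}

\begin{lemma}\label{clos}
A bounded admissible trajectory on $(-\infty,t']$ lies in $\overline{\cD}$.
\end{lemma}

\begin{proof}
In canonical coordinates $x=(\xi,\dot\xi,\dots,\xi^{(n-1)})$ the system is
$\chi(D)\xi=u$, where $\chi$ is the characteristic polynomial of $F$. Let $t'=0$.
Take a smooth $\varphi$ with values in $[0,1]$, equal to $0$ for $t\le-2$ and to
$1$ for $t\ge-1$. Put $\tilde\xi(t)=(1-\e)\varphi(t/R)\xi(t)$, where $0<\e<1$.
Then, uniformly in $t$,
\[
\tilde u=(1-\e)\varphi u+O(1/R),\qquad h(\tilde x)\ge\e d+O(1/R).
\]
For large $R$ this trajectory is admissible, and it starts at the origin.
Thus $(1-\e)x(t)\in\cD$ for all $t\le0$.
\end{proof}

\section{Cycles of Extremals and a Sufficient Condition for Chaos}\label{s3}

Let $\la c,g\ra>0$, and scale $h$ so that $\la c,g\ra=1$. Steps 1--4 concern any
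\emph{data} $(F,g,c,d,u_\pm)$ normalized in this way. They do not use
controllability or the position of the target. In the pairs $z=(x,\psi)$, the
costate $\psi\ne0$ is taken up to a positive factor, so that
$z\in\R^n\times S^{n-1}$.

\step1 Along an extremal we have
\[
\dot h=u-u_\Gamma(x),\quad d\sigma=\nu(\psi)\,dt-d\mu,\qquad\text{where}\quad
u_\Gamma=-\la c,Fx\ra,\quad \nu=-\la\psi,Fg\ra .
\]
The choice $u=u_\Gamma$, $\dot\mu=\nu$ defines the \emph{boundary flow} on
$\Sigma=\{h=0,\ \sigma=0\}$. It consists of two uncoupled linear systems for $x$
and $\psi$. A point of $\Sigma$ is \emph{regular} if $u_-<u_\Gamma<u_+$ and
$\nu>0$. An arc of the boundary flow consisting of regular points is an extremal.

\step2 From a regular point $z$ we may instead continue with $d\mu=0$. Then
$\sigma$ becomes positive, $u=u_+$, and we leave $\Gamma$ with $\dot h>0$.
We call $z$ a \emph{take-off point} if, with time counted from $z$, there are
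$0<t_1<t_2<t_3$ such that:
\begin{itemize}
\item the only zeros of $\sigma$ on $(0,t_3]$ are $t_1,t_2$, and they are simple;
\item $h>0$ on $(0,t_3)$, $h(t_3)=\dot h(t_3)=0$ and $\ddot h(t_3)>0$;
\item after the jump $\Delta\mu(t_3)=\sigma(t_3-0)>0$ we have $\nu>0$.
\end{itemize}
This piece is an excursion, and the jump brings us back to $\Sigma$. At the
landing point, $u_\Gamma=u_+$ and $\dot u_\Gamma=-\ddot h(t_3-0)<0$. So the boundary
flow immediately enters the regular points.

Perturb slightly the data and the point $z\in\Sigma$. The pattern of switchings
persists, and $h$ has a unique critical point near $t_3$. Denote the
corresponding critical value by $\Phi(z)$. By the implicit function theorem,
$\Phi$ is analytic in $z$ and in the data. All the other conditions above are
open, so the perturbed point is a take-off point whenever $\Phi(z)=0$.

\step3 A \emph{cycle} is an extremal made of three pieces: a boundary arc of
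regular points, of some duration $\ell>0$, which ends at a take-off point; the
excursion; and a boundary arc of duration $4$, all points of which except the
first are regular. The cycle has \emph{type} $k$ if
$|\ell+4-L-k\theta|<\theta/4$.

A cycle is determined by its initial point $z$ and by $\ell$. By Step 2, nearby
data and a nearby pair $(z,\ell)$, with $z\in\Sigma$, define a cycle provided that
$\Phi=0$ at the end of the first arc. This cycle depends on them continuously.

The cycle is \emph{robust} if $\Phi$, evaluated along the boundary flow from $z$,
changes sign at the time $\ell$. In this case, for all nearby data, each nearby
point of $\Sigma$ starts a nearby robust cycle. Indeed, $\Phi$ still has opposite
signs at the times $\ell\pm\delta$, for a small fixed $\delta$. Being analytic, it
has an isolated zero between them at which its sign changes.

\step4 Let $\rho$ be the spectral radius of $F$. A compact set
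$K\subset\R^n\times S^{n-1}$ meeting $\Sigma$ is an \emph{$m$-trap} if the following
holds for some $\theta,L$ and some norm on the costates. For every
$z\in K\cap\Sigma$ and $k=1,\dots,m$, there is a robust cycle of type $k$ that
starts at $z$, ends in $\inter K$, and satisfies
\begin{equation}\label{grow}
\|\psi(\tau)\|>2e^{\rho\tau}\|\psi(0)\|,
\end{equation}
where $\tau$ is its duration. Traps are preserved by linear changes of the state
variables, by shifting $(x,u)$ to another equilibrium, and by multiplying
$x,u,d$ by a positive number.

\begin{lemma}\label{open}
An $m$-trap remains an $m$-trap for all nearby data. Moreover, there are compact
families $\cC_1,\dots,\cC_m$ of cycles of the types $1,\dots,m$, which end in
$\inter K$ and satisfy \eqref{grow}, such that every point of $K\cap\Sigma$ starts
a robust cycle of each family.
\end{lemma}

\begin{proof}
For given $z$ and $k$, choose a cycle $(z,\ell)$ as in the definition and a small
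closed neighborhood of this pair. The pairs in this neighborhood that start on
$\Sigma$ and have $\Phi=0$ form a compact family of cycles with the required
properties. By Step 3, all points of $\Sigma$ near $z$ start robust cycles in this
neighborhood, also for nearby data. Cover $K\cap\Sigma$ by finitely many such
neighborhoods of points $z$. For nearby data they still cover $K\cap\Sigma$, and
this set stays nonempty because $\Sigma$ meets $\inter K$.
\end{proof}

Now we return to problem \eqref{ode}--\eqref{phase} and suppose that it has an
$m$-trap $K$.

\step5 Take any infinite sequence $k_1,k_2,\dots$ Starting in $K\cap\Sigma$, we can
concatenate cycles from $\cC_{k_j},\dots,\cC_{k_1}$, in this order, for any $j$. By
compactness and the diagonal process we get a bounded extremal $(x,\psi)$ on
$(-\infty,0]$ whose $j$th cycle from the end belongs to $\cC_{k_j}$. We call it a
\emph{chain}.

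Let the $j$th cycle from the end start at the time $-s_j$. Then $4j\le s_j\le Cj$
for some constant $C$, and
$\|\psi(-s_j)\|\le2^{-j}e^{-\rho s_j}\|\psi(0)\|$. Any admissible trajectory
$\tilde x$ on $(-\infty,t']$, $t'\le0$, is $O(|t|^ne^{\rho|t|})$ as $t\to-\infty$.
Hence $\la\psi,x-\tilde x\ra(-s_j)\to0$, and \eqref{mon} yields
\begin{equation}\label{supp}
\la\psi(t'),\,\tilde x(t')-x(t')\ra\le0 .
\end{equation}
If $\tilde x(t')=x(t')$, both measures in \eqref{mon} vanish. Then $\tilde u=u$ on
the excursions. On the boundary arcs $h(\tilde x)=0$, and so
$\tilde u=u_\Gamma(\tilde x)$. Going back from $t'$ arc by arc, we obtain
$\tilde x=x$.

Thus the chain is forced from each of its points. These points belong to
$\overline{\cD}$ by Lemma~\ref{clos}. They do not belong to $\cD$, since otherwise
the chain would coincide with a trajectory resting at the origin near $-\infty$.

\step6 Let $\Lambda$ be the set of the states on all chains. The chains form a
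closed subset of $(\cC_1\cup\dots\cup\cC_m)^{\mathbb N}$, and every point of
$\Lambda$ lies on the last cycle of some chain. So $\Lambda$ is compact. Limits of
admissible trajectories are admissible, so the forced trajectory depends
continuously on its initial point. A chain read in the original time, with the
first four time units omitted, has the itinerary $k_1,k_2,\dots$

To estimate the entropy, choose $\delta>0$ such that $4\delta$ is less than $\theta$
and than the durations of all the excursions in the families $\cC_k$. By
compactness there is $h_0>0$ such that $h\ge h_0$ on every such excursion, outside
the $\delta$-neighborhoods of its end times. Suppose that the values of $h$ along
two forced trajectories differ by less than $h_0$. Then each excursion of either
one, shortened by $\delta$ at both ends, lies within an excursion of the other.
So the end times of the excursions agree to within $\delta$, and by \eqref{itin}
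the symbols agree. Consequently there are $m^j$ trajectories that are pairwise
$h_0/|c|$-separated on a time interval of length $C(j+2)$. The entropy is at least
$C^{-1}\ln m$. This proves property (b).

\step7 To prove (a), we must join the trap to the origin. Take a chain. Its last
point $z$ is regular and lies in $\inter K$. Prolong the chain with $d\mu=0$ to a
short interval $[0,\delta]$. We choose $\delta<4$ so that on $[-\delta,\delta]$ we have
$u_-<u_\Gamma(x(t))<u_+$ and $\nu\big(e^{-tF^\top}\psi(0)\big)>0$. Put
$x^*=x(\delta)$ and $\psi^*=\psi(\delta)$. Then $h(x^*)>0$. Step 5 applies to the
prolonged extremal, so it is forced, $x^*\in\overline{\cD}\setminus\cD$, and
\begin{equation}\label{norm}
\la\psi^*,y-x^*\ra\le0\qquad\text{for all } y\in\cD .
\end{equation}

Let $x_T$ be the point of $\cD_T$ nearest to $x^*+\psi^*$, and let
$\psi_T=x^*+\psi^*-x_T$. By \eqref{norm},
$|\psi_T|^2\ge|\psi^*|^2+|x_T-x^*|^2$. On the other hand,
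$\limsup_{T\to\infty}|\psi_T|\le|\psi^*|$, because $x^*\in\overline{\cD}$. Hence
$(x_T,\psi_T)\to(x^*,\psi^*)$.

The point $x_T$ maximizes $\la\psi_T,\cdot\ra$ on $\cD_T$. So there is an extremal
$(\hat x,\hat\psi)$ on $[\delta-T,\delta]$ that starts at the origin and ends at
$(x_T,\psi_T)$. Its initial costate is nonzero. Otherwise \eqref{mon}, with the
prolonged chain as the comparison trajectory, would give
\[
0\le\la\psi_T,x_T-x^*\ra=\la\psi^*,x_T-x^*\ra-|x_T-x^*|^2<0 .
\]
Since $x$ is forced, $\hat x\to x$ uniformly on bounded intervals as $T\to\infty$.

For large $T$, the solution of $\dot\psi=-F^\top\psi$ with $\psi(\delta)=\psi_T$ has
an increasing switching function on $[-\delta,\delta]$, with a single zero $r_T\to0$.
Let $s$ be the last time in $[-\delta,\delta]$ at which $\hat x\in\Gamma$, and let
$s=-\delta$ if there is no such time. On $(s,\delta]$ the costate $\hat\psi$ is this
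solution. We claim that $s=r_T$ for large $T$.

If $s>r_T$, then $\hat\sigma(s-0)\ge\hat\sigma(s+0)>0$. So $\hat u=u_+$ and
$\dot h>0$ just before $s$, which contradicts $h\ge0$. If $s<r_T$, then $\hat u=u_-$
and $\dot h\le-\gamma$ on $(s,r_T)$, with some $\gamma>0$ independent of $T$. Thus
$h(\hat x(s))\ge\gamma(r_T-s)>0$. It follows that $s=-\delta$ and
$h(\hat x(-\delta))\ge\gamma\delta/2$, whereas $h(\hat x(-\delta))\to0$.

Therefore the point $(\hat x,\hat\psi)(r_T+0)$ lies on $\Sigma$. It tends to $z$, so
it belongs to $K$ for large $T$. Cut the extremal at this point and attach any
finite sequence of cycles from the families $\cC_k$. The result is optimal by
Lemma~\ref{suff}. For any other optimal trajectory with the same endpoints, both
measures in \eqref{mon} vanish, so it contains the same cycles, as in Step 5.
With $j+1$ cycles we obtain any itinerary of length $j$.

\medskip
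We have proved

\begin{theorem}\label{crit}
If problem \eqref{ode}--\eqref{phase}, written in the reversed time, has an
$m$-trap, then it is $m$-chaotic. So are all problems with sufficiently close
$A,b,c,d,u_\pm$.
\end{theorem}

\noindent\emph{Remark 1.} Property (b) does not involve the cost. Whatever feedback
is used to keep the state in the half-space forever, its trajectories starting
in $\Lambda$ are the forced ones.

\section{The Case $n=4$: the Quadruple Integrator}\label{s4}

Consider problem \eqref{ex}. For $y(t)=\xi(-t)+d/6$ it takes the form
\begin{equation}\label{mod}
y^{(4)}=u,\qquad -M\le u\le1,\qquad h=p(D)y\ge0,
\end{equation}
where
\[
p(s)=s^3+5s^2+9s+6=(s+2)(s^2+3s+3).
\]
The state is $Y=(y,\dot y,\ddot y,y^{(3)})$, and the equilibrium $E\in\Gamma$ is
$Y=0$. The costate equations are
\begin{equation}\label{adj}
\dot\psi_1=-6\dot\mu,\quad \dot\psi_2=-\psi_1-9\dot\mu,\quad
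\dot\psi_3=-\psi_2-5\dot\mu,\quad \dot\psi_4=-\psi_3-\dot\mu ,
\end{equation}
with $\sigma=\psi_4$ and $\nu=-\psi_3$. Put $\beta=\sqrt3/2$. Along the boundary flow
we have $p(D)y=0$ and $p(-D)\nu=0$. Its eigenvalues are $-2$, $-\frac32\pm i\beta$
for the state, and $2$, $\frac32\pm i\beta$ for the costate. The eigenvalue $2$ has
the eigenvector $\psi_*=(-3,-3,-1,0)$. So $z_*=(0,\psi_*)$ is a regular rest point of
the boundary flow.

\subsection{A homoclinic extremal}

\step1 Introduce the polynomials
\[
P(t)=t^4+6t^3+10t^2+4t,\qquad Q(t)=P(t-1)-P(t-2)=4t^3-6t+1,
\]
and define
\begin{equation}\label{M}
N=\min_{t\ge2}\frac{P(t)}{Q(t)},\qquad M=N-1 .
\end{equation}
We have $(P/Q)'=2W/Q^2$, where $W=2t^6-29t^4-50t^3-21t^2+10t+2$. Since
$W(0)>0>W(1)$, Descartes' rule shows that $W$ has exactly one root $t_3>1$. On
$[4.5,\,4.55]$ the function $W$ increases from $-218.7\ldots$ to $219.6\ldots$
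Also $P(4.5)=1177.3125$ and $Q(4.5)=338.5$, so their ratio is $3.4780\ldots$, and
$|(P/Q)'|<0.004$ on this interval. Thus the minimum in \eqref{M} is attained only
at $t_3$, and
\begin{equation}\label{bounds}
4.5<t_3<4.55,\qquad 3.477<N<3.479 .
\end{equation}

\step2 Leave $z_*$ with $d\mu=0$. By \eqref{adj},
\[
\sigma(t)=\tfrac12\,t(t-1)(t-2).
\]
So $u=(1,-M,1)$, with switchings at $t_1=1$ and $t_2=2$. Since
$p(D)\,t^4/24=P(t)/4$, we get
\[
4h=\begin{cases}P(t),&0\le t\le1,\\ P(t)-NP(t-1),&1\le t\le2,\\
P(t)-NQ(t),&t\ge2.\end{cases}
\]
For $0\le s\le1$ we have $P(s+1)-4P(s)=21+30s-6s^2-14s^3-3s^4>0$. Together with
Step 1, this shows that $h>0$ on $(0,t_3)$ and $h(t_3)=\dot h(t_3)=0$. By
\eqref{bounds}, the next two derivatives of $h$ at $t_3$ satisfy
\begin{equation}\label{J}
J_2=3t_3^2+9t_3+5-6Nt_3\in(12.3,\,13.2),\qquad
J_3=6t_3+9-6N\in(15.1,\,15.5).
\end{equation}

In the next two lemmas we make the jump of the measure at $t_3$, follow the
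boundary flow, and count the time from the landing.

\begin{lemma}\label{tailu}
We have $-M<u(t)<1$ for all $t>0$, and $|u(t)|<1/4$ for $t\ge4$.
\end{lemma}

\begin{proof}
Just before the landing, $J_2=5+9y^{(3)}+6\ddot y$ and $J_3=9+6y^{(3)}$. After it
$h\equiv0$, which gives $p(D)u=0$ and
\[
u(0)=1,\qquad \dot u(0)=-J_2,\qquad \ddot u(0)=5J_2-J_3 .
\]
Put $q=\dot u+2u$. Then
\begin{equation}\label{uq}
u=e^{-2t}+\int_0^te^{-2(t-s)}q(s)\,ds,\qquad
q=e^{-3t/2}(a_1\sin\beta t-a_2\cos\beta t),
\end{equation}
where $a_1=(\frac32J_2-J_3+3)/\beta\in(0,9)$ and $a_2=J_2-2\in(10.3,\,11.2)$.
Hence $q=Re^{-3t/2}\sin\beta(t-t_0)$, with $0<R<15$ and $\pi/4<\beta t_0<\pi/2$. In
particular, $t_0>0.9$.

For $t\le t_0$ we have $q\le0$. For $t>t_0$,
\[
q\le15(t-t_0)e^{-3t/2}\le10\,e^{-1}e^{-1.35}<2 .
\]
By \eqref{uq}, $u<1$ for $t>0$.

For $t\le\pi/\beta$ we have $q\ge-11.2\,e^{-3t/2}$, whence
\[
u>-22.4\,(e^{-3t/2}-e^{-2t})\ge-22.4\cdot\tfrac{27}{256}>-2.4>-M .
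\]
For $t\ge\pi/\beta=3.62\ldots$ we get $|u|\le30\,e^{-3t/2}<1/4$.
\end{proof}

\begin{lemma}\label{tailnu}
We have $\nu=\gamma_0e^{2t}+e^{3t/2}(\gamma_1\cos\beta t+\gamma_2\sin\beta t)$ with
$\gamma_0>\sqrt{\gamma_1^2+\gamma_2^2}>0$.
\end{lemma}

\begin{proof}
Let $\sigma_0,\sigma_1,\sigma_2$ be the values of $\sigma,\dot\sigma,\ddot\sigma$ just
before the landing. They are positive, and $\sigma_0>19$. Before the jump,
$\psi=(-3,\sigma_2,-\sigma_1,\sigma_0)$, and the jump subtracts $\sigma_0(6,9,5,1)$. By
\eqref{adj},
\[
\nu(0)=\sigma_1+5\sigma_0,\quad \dot\nu(0)=\sigma_2+5\sigma_1+16\sigma_0,\quad
\ddot\nu(0)=3+5\sigma_2+16\sigma_1+41\sigma_0 .
\]
Therefore
\[
\gamma_0=3+2\sigma_2+4\sigma_1+8\sigma_0,\quad
\gamma_1=-(3+2\sigma_2+3\sigma_1+3\sigma_0),\quad
\gamma_2=\sqrt3\,(-1+\sigma_1+3\sigma_0).
\]
Here $\gamma_1\ne0$, and the triangle inequality gives
\[
\sqrt{\gamma_1^2+\gamma_2^2}\le2\sqrt3+2\sigma_2+2\sqrt3\,\sigma_1+6\sigma_0<\gamma_0 .
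\qedhere
\]
\end{proof}

Thus $z_*$ is a take-off point. After the excursion, the boundary flow stays
regular forever and spirals back to $z_*$. We call this extremal the \emph{loop},
and denote by $z_1$ its point four time units after the landing.

\subsection{Analysis of MP near the loop}

\step3 Let $K$ be a small closed ball centered at $z_1$. The boundary flow is linear
and its state part is asymptotically stable. So, by Lemmas \ref{tailu} and
\ref{tailnu}, its orbit from any $z\in K\cap\Sigma$ has $|u|<1/2$ and $\nu>0$ for all
$t\ge0$. Uniformly in $z$, and up to a positive factor in $\psi$,
\[
Y(t)=O(e^{-3t/2}),\qquad \psi(t)=\psi_*+e^{-t/2}\eta(t).
\]
Here $\eta(t)\ne0$ rotates with the frequency $\beta$ in the invariant plane $\Pi$
corresponding to the eigenvalues $\frac32\pm i\beta$.

\step4 Consider the function $\Phi$ near $z_*$. Its differential with respect to
$\psi$ does not vanish on the subspace $\{\psi_4=0\}=\R\psi_*\oplus\Pi$. Indeed, in
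this subspace we can vary $\psi$ so that $\sigma=\frac12t(t-t_1)(t-2)$, and then
$\partial\Phi/\partial t_1=NP'(t_3-1)/4>0$. The differential vanishes on $\psi_*$ by
homogeneity, so it is nonzero on $\Pi$. Hence, along the orbit from $z$,
\[
e^{t/2}\,\Phi=r(z)\sin\big(\beta t-\phi(z)\big)+O(e^{-t/2}),\qquad t\to\infty,
\]
with continuous $r>0$ and $\phi$. Shrink $K$ so that $|\phi(z)-\phi(z_1)|<\pi/8$.
For all integers $j$ greater than some $j_0$, the function $\Phi$ has opposite signs
at the ends of the interval
\[
|\beta t-\phi(z_1)-j\pi|<\pi/4 .
\]
This gives a robust cycle from $z$ that takes off within this interval.

As $j\to\infty$, uniformly in $z$, its take-off point tends to $z_*$, its last point
tends to $z_1$, and the growth factor of $\psi$ tends to infinity. Here $\rho=0$.
After increasing $j_0$, all these cycles end in $\inter K$ and satisfy
\eqref{grow}. So $K$ is an $m$-trap for every $m$, with $\theta=\pi/\beta$,
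$L=4+(\phi(z_1)+j_0\pi)/\beta$ and $k=j-j_0$. Theorem~\ref{crit} yields

\begin{theorem}\label{four}
Let $M$ be given by \eqref{M}. For every $d>0$ and every $m\ge2$, problem
\eqref{ex} is $m$-chaotic, with $\theta=2\pi/\sqrt3$ and with $L$ independent of $d$
and $m$. In particular, every finite sequence of positive integers is the
itinerary of an initial piece of an optimal trajectory.
\end{theorem}

\noindent\emph{Remark 2.} In \cite{DS} the admissible set is bounded by lines and
parabolas. In problem \eqref{ex} \emph{it is not subanalytic}.

To see this, extend the loop to the past by $(0,e^{2t}\psi_*)$. By Lemma~\ref{clos}
and \eqref{mon}, it lies in $\overline{\cD}$, and $Y(t)$ maximizes
$\la\psi(t),\cdot\ra$ on this set. Its last arc is
$Y=e^{-2t}Y_0+\operatorname{Re}(e^{st}Y_1)$, where $s=-\frac32+i\beta$. The number
$\omega=\la\psi(t),e^{st}Y_1\ra$ is constant along this arc. Put
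$I_j=\la\psi,D^jY\ra$. Since $s^2+5s+6=2i\beta$, on the last arc we have
\[
I_2+5I_1+6I_0=-2\beta\operatorname{Im}\omega .
\]
By \eqref{mon} with $\tilde x\equiv E$, we have there
$I_0=\int\sigma u\,dt=\big(t_3^2(t_3-2)^2+N\big)/8<18$. The quantities $I_1,I_2$
vanish before the take-off and are constant on every arc. The first has no
jumps. The second jumps by $-\dot\sigma\,\Delta u<0$ at the take-off and at both
switchings, and by $-\sigma_0J_2<-228$ at the landing. Thus
$\operatorname{Im}\omega\ne0$.

Now let
\[
G=\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \
|\zeta|^{4/3}Y_0+\operatorname{Re}(\zeta Y_1)\in\overline{\cD}\}.
\]
This set contains the spiral $\zeta=e^{st}$, $t\ge0$. A small rotation of $\zeta$ in a
suitable direction increases the pairing with $\psi(t)$, so the spiral lies in the
boundary of $G$. If $\cD$ were subanalytic, this boundary would be a compact
subanalytic set of dimension at most one. Such a set cannot contain an infinite
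spiral.

\section{The Case $n=6$: Symmetric Bounds on the Control}\label{s5}

Let $U=[-N/2,N/2]$ and $v_*=N/2-1\in(0.73,\,0.74)$. Then $U-v_*=[-M,1]$. We use two
additional dimensions to produce a slowly oscillating shift $v$ of the control.
The loop becomes available each time that $v$ passes through $v_*$.

\step1 Consider the system
\[
\xi^{(6)}=u,\qquad h=p(D)(D^2+\e^2)\xi\ge0,\qquad \e>0.
\]
Put $y=(D^2+\e^2)\xi$, $v=-\e^6\xi$ and $w=\dot v/\e$. In the coordinates $(Y,v,w)$
we have $h=p(D)y$ and
\begin{equation}\label{six}
y^{(4)}=u-v+\e^2\ddot y-\e^4y,\qquad \dot v=\e w,\qquad \dot w=-\e v-\e^5y .
\end{equation}
These data make sense for $\e=0$ as well. In that case $v,w$ are constant, and the
first four components of the costate satisfy \eqref{adj}.

So, for $\e=0$, the points with $Y=0$, $v=v_*$, $|w|\le1$ and $\psi=(\psi_*,0,0)$ are
take-off points, and they generate the loop. The function $\Phi$ is defined near
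this segment for all small $\e$. On the segment, for $\e=0$,
\begin{equation}\label{Phiv}
\Phi=0,\qquad \partial\Phi/\partial v=-P(t_3)/4<0 .
\end{equation}
Let $B\subset\R^4\times S^5$ be a small closed ball centered at the value of
$(Y,\psi)$ on this loop four time units after the landing.

\step2 Write $p(s)=p(-i\e)+(s+i\e)p_1(s)$ and introduce the complex coordinate
\[
Z=v+iw-\frac{i\e^5}{p(-i\e)}\,p_1(D)y=v+iw+O(\e^5|Y|).
\]
From \eqref{six} we obtain, for bounded states,
\begin{equation}\label{Z}
\dot Z=-i\e Z-\frac{i\e^5h}{p(-i\e)},\qquad
\frac{d}{dt}|Z|^2=-\frac{\e^5h}{3}\,\big(w+O(\e)\big).
\end{equation}
Thus $Z$ rotates uniformly on boundary arcs. We shall show that
\[
K=\{(Y,\psi)\in B,\quad 0.78\le|Z|\le0.82,\quad |\arg Z|\le0.6\}
\]
is a trap for small $\e>0$.

\step3 Follow the boundary flow from a point of $K\cap\Sigma$. We still have
$p(D)y=0$, so $Y$ decays exponentially and $|y^{(4)}|<1/2$. Hence
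$|u|\le1/2+0.82+O(\e)<N/2$.

The costate obeys a linear system whose matrix is continuous in $\e$. For $\e=0$ its
eigenvalues are $2$, $\frac32\pm i\beta$, $0$, $0$. Therefore the direction of $\psi$
converges exponentially to the leading eigenvector, uniformly in the initial
point and in small $\e$. This eigenvector tends to $(\psi_*,0,0)$ as $\e\to0$. It
follows that $\nu>0$ for large $t$. On a bounded time interval, $\nu>0$ by
Lemma~\ref{tailnu} and continuity in $\e$. So the whole orbit is regular. Moreover,
$(Y,\psi)\to\big(0,(\psi_*,0,0)\big)$ as $\e\to0$, uniformly for $t\ge1/\e$.

\step4 Put $\phi=\arccos(v_*/|Z|)$, so that $0.3<\phi<0.5$. For any $k\ge1$ and
either choice of the sign, we have $\arg Z=\pm\phi$ and $\operatorname{Re}Z=v_*$ at
the time
\[
t^\pm=\big(2\pi k+\arg Z(0)\mp\phi\big)/\e .
\]
Fix a small $\delta>0$, and then take $\e$ small. By \eqref{Phiv} and Step 3, $\Phi$
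has opposite signs at the ends of the interval $|t-t^\pm|<\delta/\e$. This gives a
robust cycle that takes off within this interval. It has type $k$ for
$\theta=2\pi/\e$ and $L=4$, because $0.6+0.5+\delta<\pi/2$. It satisfies \eqref{grow}
with $\rho=0$. At its end, $(Y,\psi)\in\inter B$ and $|\arg Z|<0.6$. The choice of
$\delta$ and $\e$ can be made independently of $k$ and of the initial point.

It remains to control $|Z|$. During the excursion $\pm w>0.2$. So, by \eqref{Z},
$|Z|$ strictly decreases for the upper sign and strictly increases for the lower
one, in both cases by $O(\e^5)$. Choose the upper sign if $|Z|\ge0.8$, and the lower
one otherwise. Then the cycle ends in $\inter K$.

\medskip
Multiplying the state and the control by $2/N$, shifting $\xi$ by a constant, and
returning to the original time, we obtain

\begin{theorem}\label{sixth}
For all sufficiently small $\e>0$, the time-optimal problem with
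\[
\xi^{(6)}=u,\qquad|u|\le1,\qquad (6-9D+5D^2-D^3)(D^2+\e^2)\,\xi\ge-d
\]
is $m$-chaotic for every $d>0$ and every $m\ge2$.
\end{theorem}

\section{The Case of an Arbitrary Controllable System}\label{s6}

First we raise the dimension.

\begin{lemma}\label{lift}
Let $f$ be a monic polynomial of degree $n-1$. If the system $y^{(n)}=u\in U$ with
the constraint $f(D)y\ge0$ has an $m$-trap, then so does the system
$\xi^{(n+1)}=u\in U$ with the constraint $f(D)(D+\e)\xi\ge0$, for small $\e>0$.
\end{lemma}

\begin{proof}
Put $y=(D+\e)\xi$, $Y=(y,\dots,y^{(n-1)})$ and $v=\e\xi$. The new system is
\[
y^{(n)}=u+l_\e(Y,v),\qquad \dot v=\e(y-v),\qquad h=f(D)y,
\]
where $l_\e$ is a linear form with coefficients $O(\e)$. Denote its costate by
$(\psi,\psi_v)$. Let $K$ be the given trap. Choose $R$ such that $|y|<R$ on all
cycles of the families $\cC_k$ from Lemma~\ref{open}. Put
\[
K'=\{(Y,\psi)\in K,\quad|v|\le R,\quad|\psi_v|\le\|\psi\|\}
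\]
and use the norm $\max(\|\psi\|,|\psi_v|)$.

For $\e=0$, both $v$ and $\psi_v$ are constant and have no effect on $(Y,\psi)$. So
every point of $K'\cap\Sigma$ starts a robust cycle of each type with the following
properties: $|y|<R$ along it, the norm is more than doubled, and at the end
$(Y,\psi)\in\inter K$ and $|\psi_v|<\|\psi\|$. By the compactness argument of
Lemma~\ref{open}, the same holds for small $\e>0$. But then the equation
$\dot v=\e(y-v)$ gives $|v|<R$ at the end, so the cycle ends in $\inter K'$.
Finally, the new system is an integrator, so $\rho=0$.
\end{proof}

Fix $m$. By Sections \ref{s4}, \ref{s5} and Lemma~\ref{lift}, the system
\begin{equation}\label{model}
y^{(n)}=u\in U_0,\qquad f(D)y\ge0
\end{equation}
has an $m$-trap for some monic $f$ of degree $n-1$ with $f(0)>0$, in two cases.
Either $n\ge6$ and $U_0=[-1,1]$, or $n\ge4$ and $U_0$ is a positive multiple of
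$[-M,1]$.

Now take any controllable pair $(A,b)$. In the reversed time and in canonical
coordinates, the system is $\chi(D)\xi=u$, where $\chi(s)=\det(sI+A)$. For $\xi_0<0$
and a small $\kappa>0$, put $\xi(t)=\xi_0+\kappa^ny(t/\kappa)$. In the time $t/\kappa$ we
get
\begin{equation}\label{resc}
\chi_\kappa(D)y=u-\xi_0\det A,\qquad
\chi_\kappa(s)=\kappa^n\chi(s/\kappa)\to s^n\quad\text{as }\kappa\to0 .
\end{equation}
The inequality $f(D)y\ge0$ is a constraint of the form \eqref{phase}, with
$d=-f(0)\xi_0\kappa^{-n}>0$.

In the cases (i) and (iii) of Section~\ref{s1}, take $\xi_0=-\kappa^n$. Then the range
of the right-hand side of \eqref{resc} tends to $U$. In the case (ii), take
$\xi_0=(M-1)/(N\det A)<0$. Then this range is exactly $\frac2N[-M,1]$. In each case
the data tend to those of \eqref{model}, so by Lemma~\ref{open} there is an $m$-trap
for small $\kappa$. Being $m$-chaotic does not depend on the unit of time, and
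Theorem~\ref{crit} gives our main result.

\begin{theorem}\label{main}
Let $(A,b)$ be a controllable pair in $\R^n$, let $m\ge2$, and let one of the
following conditions hold:
\begin{itemize}
\item[\rm(i)] $U=[-1,1]$ and $n\ge6$;
\item[\rm(ii)] $U=[-1,1]$, $n\ge4$ and $\det A<0$;
\item[\rm(iii)] $U=[-M,1]$ with $M$ given by \eqref{M}, and $n\ge4$.
\end{itemize}
Then there is a nonempty open set of constraints \eqref{phase}, with
$\la c,b\ra\ne0$ and $d>0$, for which problem \eqref{ode}--\eqref{phase} is
$m$-chaotic. Each of these problems remains $m$-chaotic under small perturbations of
$A$, $b$ and $u_\pm$.
\end{theorem}

\section{The Case $n\le3$}\label{s7}

We return to the original time and allow any constraint \eqref{phase}. Fix $\theta$
and $L$, and consider all forced trajectories having an infinite itinerary. Let
$\Omega$ be the set of points of $\Gamma$ that start an admissible trajectory on
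$[0,\infty)$. This set is convex.

\step1 The boundary arcs of these trajectories lie in the boundary $\partial\Omega$ of
$\Omega$ relative to $\Gamma$. Indeed, let a point $x$ of such an arc, taken before its
final time, be interior to $\Omega$. Let $x'\in\Omega$ be the initial point of the
next excursion. Then $x=\lambda x'+(1-\lambda)x''$ with $x''\in\Omega$ and
$0<\lambda<1$. The same combination of admissible trajectories from $x'$ and $x''$ is
admissible, starts at $x$, and leaves $\Gamma$ at once. This is impossible, since the
motion from $x$ is forced and stays on $\Gamma$ for some time.

\step2 None of these boundary arcs is constant, since otherwise resting forever
would be a second admissible continuation. For $n\le2$ the set $\partial\Omega$ is
finite, so there are no such trajectories.

For $n=3$, $\partial\Omega$ is the boundary of a planar convex set. If it has more than
one point, it is a one-dimensional manifold, possibly with endpoints. Hence a
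countable dense subset of $\partial\Omega$ meets every nonconstant path in
$\partial\Omega$. If the first boundary arcs of two forced trajectories pass through
the same point of this subset, the trajectories coincide afterwards, up to a time
shift. So they have the same symbols $k_2,k_3,\dots$ This proves

\begin{theorem}\label{low}
Let $n\le3$. For any $\theta$ and $L$, at most countably many infinite sequences are
itineraries of forced trajectories. In particular, problem
\eqref{ode}--\eqref{phase} is not $m$-chaotic for any $m\ge2$.
\end{theorem}

The argument does not use the form of the control on the excursions.

\section{Conclusion}

One linear state constraint of the first order can make the time-optimal synthesis
of a linear system with a scalar control chaotic in the sense of
Definition~\ref{def}. This happens even for a chain of integrators, it survives
perturbations of all the data, and four is the least dimension in which it occurs.

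Our proofs do not cover the symmetric bound $|u|\le1$ with $n=4,5$ and
$\det A\ge0$. In particular, we do not know whether some half-space makes the
synthesis chaotic for
\[
\xi^{(4)}=u,\qquad |u|\le1 .
\]

\end{document}
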